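# KAF: Kolmogorov–Arnold Factorization of Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove *Kolmogorov–Arnold Factorization* (KAF), a superposition theorem for the non-commuting variables position $x$ and frequency $D$. In every dimension, every unitary operator on $L^2(\mathbb R^d)$ is exactly a product of 39 spatial factors $e^{iV(x)}$ and 38 spectral factors $e^{iW(D)}$, with bounded continuous real phases. On a finite grid the number of factors must grow with the grid, whereas in the continuum it is an absolute constant. Hence any joint symbol $p(x,\xi)$ of a Kolmogorov–Arnold Neural Operator can be replaced by a fixed number of separate spatial and spectral multipliers, and every quantum propagator has a 38-step splitting with no splitting error. Five factors already approximate every unitary strongly. On the torus, networks of fixed depth and width represent every compact operator exactly, but no Fourier Neural Operator approximates non-uniform transport uniformly on the unit ball of $L^2$.

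## 1 Introduction

Two kinds of linear operator are cheap to apply to a field: multiplication by a function of position, and multiplication by a function of frequency. Split-step integrators, diffractive optical devices and Fourier-based operator networks all alternate between them. Position-dependent dynamics are diagonal in neither basis. How much of such a dynamics can a fixed number of alternations express?

The Fourier Neural Operator (FNO) of Li et al. (2021) approximates continuous operators on compact input sets, with a network chosen for the target and the accuracy (Kovachki et al., 2021; Lanthaler et al., 2023). Lee et al. (2025) ask for more, namely a compact model that is correct on all inputs. They argue that spectrally diagonal kernels form a bottleneck, and they propose the Kolmogorov–Arnold Neural Operator (KANO), whose kernel is a joint symbol $p(x,\xi)$. Their size estimate for FNO uses a worst-case bound for generic Lipschitz maps, so it does not decide whether joint symbols are necessary. They also leave the role of wide lifting layers open.

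Factorization theory has approached the question from several sides.

*Finite grids.* An $N\times N$ matrix is a product of $2N-1$ diagonal and circulant matrices (Huhtanen and Perämäki, 2015). For unitaries, the $6N+1$ phase masks of López Pastor et al. (2021) were reduced to $2N+5$ by Girouard and Quesada (2025). Counting parameters shows that at least $N+1$ are needed.

*The continuum.* Commutator arguments give approximations of unbounded length (Anderson, 1994; Lloyd and Braunstein, 1999). Exact splittings are known for quadratic Hamiltonians (Bernier, 2021).

*Constant depth.* The closest work is Nehoran, Slote and Yuen (2026), who give constant-depth circuits with fan-out for all finite unitary matrices. They encode $\mathbb C^N$ in $N$ oscillator modes and apply three quadratic phases on $L^2(\mathbb R^N)$. Yuan, Zi and Zhang (2026) use an encoding that turns the unitary into a change of coordinates. In both, the ambient dimension grows with $N$, other gates perform the encoding, and the identity holds on a finite-dimensional subspace.

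We establish **Kolmogorov–Arnold Factorization (KAF)**: every unitary $U$ on $L^2(\mathbb R^d)$ can be written as

$$
U=e^{iV_{38}(x)}\,e^{iW_{38}(D)}\,e^{iV_{37}(x)}\cdots e^{iW_1(D)}\,e^{iV_0(x)} \tag{1}
$$

with bounded continuous real functions $V_j,W_j$. The paper makes three contributions.

- First, we show that five factors are strongly dense in the unitary group, with no encoder and no auxiliary channel (Theorem 1).
- Second, we prove the exact identity (1), which is our main result (Theorem 2). It gives exact fixed-size forms of all bounded operators, all KANO layers and all quantum propagators (Corollaries 1 and 2).
- Finally, we treat periodic domains. There, fixed depth and width suffice after any positive loss of derivatives, and an obstruction remains at zero loss (Theorem 3).

We know of no earlier proof that these factors generate the whole unitary group, even with measurable phases and no bound on the length. A combinatorial analogue is the theorem of Abért and Keleti (2002) that every permutation of the plane is a product of boundedly many horizontal and vertical slides.

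## 2 Background

### 2.1 Fourier and Kolmogorov–Arnold Neural Operators

Let $\mathbb X$ be $\mathbb R^d$ or $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Write $\hat u(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}dx$ and $\widehat{b(D)u}=b\hat u$. An FNO is a finite composition of layers

$$
v\mapsto\sigma\big(R(D)v+A(x)v+c(x)\big), \tag{2}
$$

where $R,A$ are matrix-valued and $\sigma$ acts pointwise. The activation may differ between layers and may be the identity. We do not truncate modes.

The usual definition has constant $A$ and a position-dependent bias. Variable $A$ can then be produced with the square activation, since $4av=(v+a)^2-(v-a)^2$. In this identity the input dependence of the two gates cancels.

A KANO layer is $u\mapsto\Phi(p(x,D)u,u)$, where $\Phi$ acts pointwise and

$$
p(x,D)u(x)=\int e^{2\pi ix\cdot\xi}\,p(x,\xi)\,\hat u(\xi)\,d\xi .
$$

### 2.2 Superpositions and Masks

The Kolmogorov–Arnold theorem builds each continuous function on a cube from a fixed number of continuous univariate functions (Kolmogorov, 1957). It cannot be applied directly to $p(x,D)$, because $x$ and $D$ do not commute. Like Kahane's (1975) proof of that theorem, our proof uses Baire category.

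A *spatial mask* is $e^{iV(x)}$ and a *spectral mask* is $e^{iW(D)}$, with measurable real phases. A *word* is an alternating product of masks. Masks act componentwise on vector-valued functions. The unitary group $\mathcal U$ of $L^2$ always carries the strong operator topology.

## 3 Theoretical Analysis on the Reach of a Few Masks

This section contrasts classical splitting with the mechanism we use, and then proves approximation at fixed length.

### 3.1 From Quadratic Phases to Random Phases

For the harmonic oscillator and $|t|<\pi$,

$$
e^{-it(x^2-\partial_{xx})/2}=e^{-i\tan(t/2)x^2/2}\;e^{i\sin(t)\partial_{xx}/2}\;e^{-i\tan(t/2)x^2/2}.
$$

This works because quadratic Hamiltonians are closed under commutators. The quartic double well of Lee et al. (2025) has no such closure.

We use rapidly varying phases instead. A random mask turns any orthonormal family into Gaussian speckle, whose distribution of values does not depend on the family. Two families then differ only by a rearrangement of points. The use of Gaussian symmetry follows the idea behind the encodings of Nehoran et al. (2026) and Yuan et al. (2026). Here a single mask performs the encoding, in fixed dimension.

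### 3.2 Five Masks Approximate Every Unitary

**Lemma 1 (Random phases forget the family).** *After randomizing the phases of many small Fourier coefficients, an orthonormal family has a limiting distribution of values that does not depend on the family.*

*Sketch of proof.* This is a vector form of the central limit theorem of Salem and Zygmund (1954). Appendix B.2 gives the precise statement and proof.

**Lemma 2 (Three masks rearrange).** *Three masks approximately carry one vector-valued function to another with nearly the same distribution of values.*

*Sketch of proof.* As in holographic beam routing, tag each small cube with its own carrier frequency, translate it, and remove the tag. Appendix B.3 gives the precise statement and proof.

**Theorem 1 (Density at fixed length).** *Words of length five, starting with either type of mask, are dense in the unitary group of $L^2(\mathbb R^d)$. Words of length seven, starting with a spatial mask, are dense in that of $L^2(\mathbb T^d)$.*

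*Sketch of proof.* Randomize the input and output families, then match them by Lemma 2. See Appendix B.4.

## 4 Kolmogorov–Arnold Factorization

Strong approximation controls only a compact set of inputs at a time, and the masks of Theorem 1 do not converge as the accuracy improves. An identity valid on all inputs needs a further argument.

### 4.1 The Exact Factorization

Let $\mathcal P=C(\mathbb R^d,[-\pi,\pi])^{39}$, with locally uniform convergence. Define $\mathcal W:\mathcal P\to\mathcal U$ by

$$
\mathcal W(\varphi)=e^{i\varphi_{39}(x)}e^{i\varphi_{38}(D)}\cdots e^{i\varphi_2(D)}e^{i\varphi_1(x)} .
$$

**Lemma 3 (Nearly frozen masks still reach an open set).** *For every nonempty open $\mathcal O\subset\mathcal P$, the closure of $\mathcal W(\mathcal O)$ has nonempty interior in $\mathcal U$.*

*Sketch of proof.* The set $\mathcal O$ constrains the phases only on a ball. Remote parts of phase space act as an auxiliary line, on which Theorem 1 supplies any unitary. Outside the ball we couple to this line strongly, which controls everything except a compact part. Inside the ball we couple to it through small, fast oscillations, which corrects any error of small norm. See Appendix B.5.

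**Theorem 2 (Kolmogorov–Arnold Factorization).** *For every $d\ge1$, every unitary operator on $L^2(\mathbb R^d)$ has the form (1), with continuous phases $V_j,W_j:\mathbb R^d\to[-2\pi,2\pi]$.*

*Sketch of proof.* Theorem 1 and Lemma 3 make $\mathcal W(\mathcal P)$ comeager. Every element of a Polish group is a product of two elements of any comeager set. See Appendix B.6.

### 4.2 Separate Multipliers Have Full Dual-Domain Expressivity

**Corollary 1 (Joint symbols can be eliminated).**

1. *Every bounded $T$ on $L^2(\mathbb R^d)$ equals $\frac{\|T\|}{2}\sum_{q=1}^4U_q$, with each $U_q$ of the form (1).*
2. *For a bounded domain $\Omega$, every bounded $T$ on $L^2(\Omega)$ equals $\|T\|\,1_\Omega U1_\Omega$, with $U$ of the form (1).*
3. *For every tempered distribution $p$ there is an $s$ such that $p(x,D)=\Lambda^*T\Lambda$, where $\Lambda=\langle D\rangle^s\langle x\rangle^s$ and $T$ is as in part 1.*

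By part 2, a KANO layer on $\Omega$ with bounded $p(x,D)$ is exactly 38 linear Fourier layers on one zero-padded complex channel, followed by the original activation and skip connection. No wide lifting layer is needed for this.

**Corollary 2 (The spectral kernels can be fixed).** *For every $t>0$, every unitary on $L^2(\mathbb R^d)$ equals*

$$
e^{iV_{76}(x)}e^{it\Delta}e^{iV_{75}(x)}\cdots e^{it\Delta}e^{iV_0(x)}
$$

*with continuous real $V_j$ of at most quadratic growth.*

Thus 77 kicks applied to a free particle reproduce any quantum evolution, of any duration, on all states at once. Both corollaries are proved in Appendix B.7.

**Remark 1 (Scope of KAF).** Theorem 2 is an existence theorem about depth and channel width. It uses all Fourier modes, and it gives no bound on the cost of storing or learning the phases. It is therefore compatible with the statistical advantage that Lee et al. (2025) observe for KANO. We do not claim that the constants 38 and 5 are optimal.

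## 5 Results on Periodic Domains

The torus has no remote spatial region, and the answer changes.

**Theorem 3 (The periodic bottleneck lies at zero derivative loss).**

1. *Every compact operator $T$ on $L^2(\mathbb T^d)$ is a sum of four products $b_6(D)a_6(x)b_5(D)\cdots a_1(x)b_0(D)$. The $a_j$ are continuous, and in each product the supremum norms multiply to at most $64\|T\|$.*
2. *Let $\kappa$ be a $C^1$ diffeomorphism of $\mathbb T^d$ other than a translation, and let $T_\kappa u=|\det\nabla\kappa|^{1/2}u\circ\kappa$. Every FNO $\mathcal G$ with bounded $R$, continuous $A$, square-integrable $c$ and Lipschitz $\sigma$ satisfies*

$$
\sup_{\|u\|\le1}\|\mathcal G(u)-T_\kappa u\|\ge1/\sqrt2 .
$$

*Sketch of proof.* For part 1, expand $T$ as a geometric series of words and run all of them at once on separate carrier frequencies. Part 2 is the elementary observation that an FNO nearly commutes with small translations. See Appendix B.8.

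If $T:H^s\to H^{s'}$ is bounded and $\delta>0$, then $\langle D\rangle^{s'-\delta}T\langle D\rangle^{-s}$ is compact. Part 1 therefore represents $T$ exactly as a map $H^s\to H^{s'-\delta}$, with the weights absorbed into $b_0$ and $b_6$. This includes the norms in which Lee et al. (2025) state their bottleneck.

**Remark 2 (Uniform continuity is impossible).** The proof of part 2 also applies to words on $\mathbb R^d$ with uniformly continuous spatial phases. So "continuous" cannot be replaced by "uniformly continuous" in Theorem 2.

## 6 Conclusion

Every bounded function of the non-commuting pair $(x,D)$ on Euclidean space is a superposition of fixed size of continuous functions of $x$ alone and of $D$ alone. Spectrally diagonal kernels therefore impose no limit on which linear dynamics can be represented at fixed depth and width. An advantage of joint symbols must come from other resources, such as modes, parameters or data. The least length in (1), and whether the phases can be taken smooth, remain open.

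# Appendix

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $H$ | $L^2(\mathbb R^d)$ |
| $\langle z\rangle$ | $(1+\lvert z\rvert^2)^{1/2}$ |
| $\mathbb B_\rho$ | Closed ball of radius $\rho$ about $0$ in $\mathbb R^d$ |
| $\mu_F$ | The measure $E\mapsto\int_{F^{-1}(E)}\lvert F\rvert^2dt$ on $\mathbb C^n$, for $F\in L^2(\mathbb X;\mathbb C^n)$ |
| $\mathsf R(\gamma)$ | The unitary $(u,v)\mapsto(\cos\gamma\,u+i\sin\gamma\,v,\ i\sin\gamma\,u+\cos\gamma\,v)$ on $H\oplus H$, where $\gamma$ is a real constant, $\gamma(x)$ or $\gamma(D)$ |
| $[Y]$ | $I\oplus Y$ on $H\oplus H$, for a unitary $Y$ |

## B Proofs

### B.1 Preliminaries

We use the following standard facts.

**(F1)** $\mathcal U$ is a Polish group. Multiplication is strongly continuous on bounded sets. Uniformly bounded functions that converge almost everywhere give strongly convergent multipliers. In particular $\mathcal W$ is continuous. Also, every mask is a strong limit of masks with continuous phases valued in $[-\pi,\pi]$.

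**(F2)** The image of a continuous map between Polish spaces has the Baire property. A set with the Baire property is either comeager or meager in some nonempty open set (Kechris, 1995, 21.6 and 8.26).

**(F3)** Every contraction on a Hilbert space $K$ is the upper-left block of a unitary on $K\oplus K$ (Halmos, 1950).

### B.2 Proof of Lemma 1

**Restatement of Lemma 1.** Let $\omega\in L^2(\mathbb X)$ be continuous with norm one. For $M$ in an infinite set of positive integers, let $(v_{M,j})_{j\in\mathbb Z^d}$ be an absolutely summable family in $\mathbb C^n$ with

$$
\sum_jv_{M,j}v_{M,j}^*=I_n,\qquad \sup_j|v_{M,j}|\to0 .
$$

Put $G_M(t)=\sum_j\epsilon_jv_{M,j}e^{2\pi ij\cdot t}$, and assume that $\|\omega G_M\|^2=n$ whenever all $|\epsilon_j|=1$. Then, for some such $\epsilon_j$ and along a subsequence, $\mu_{\omega G_M}$ converges weakly to a measure $\mu$. This measure depends only on $\omega$ and $n$, and $\mu(\{0\})=0$.

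*Proof.* **Step 1 – Two-point limit.** Take the $\epsilon_j$ independent and uniform on the circle. The function $K_M(t)=\sum_jv_{M,j}v_{M,j}^*e^{2\pi ij\cdot t}$ has squared $L^2(\mathbb T^d)$ norm $\sum_j|v_{M,j}|^4\to0$. Pass to a subsequence along which $K_M\to0$ almost everywhere.

For $w,w'\in\mathbb C^n$, set $c_j=w^*v_{M,j}e^{2\pi ij\cdot t}+w'^*v_{M,j}e^{2\pi ij\cdot t'}$. Then $\sum|c_j|^4\to0$ and

$$
\sum|c_j|^2=|w|^2+|w'|^2+2\operatorname{Re}w^*K_M(t-t')w' .
$$

For small $c$ we have $\mathbb Ee^{i\operatorname{Re}(\epsilon_jc)}=\exp(-|c|^2/4+O(|c|^4))$. Lévy's continuity theorem now shows that, for almost every $(t,t')$, the pair $(G_M(t),G_M(t'))$ converges in law to two independent standard complex Gaussian vectors. Let $\mathfrak g$ be the law of one such vector.

**Step 2 – One realization.** For $\phi\in C_c(\mathbb X\times\mathbb C^n)$, dominated convergence shows that the mean of $\int\phi(t,G_M(t))dt$ tends to $\iint\phi\,dt\,d\mathfrak g$, and that its variance tends to zero. Choose a countable family that approximates each test function uniformly, with supports in a common compact set. A diagonal subsequence gives almost sure convergence on this family, and hence for all $\phi$. Fix such a realization.

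**Step 3 – Weak convergence.** The images of $|\omega G_M|^2dt$ under $t\mapsto(t,G_M(t))$ converge vaguely to $|\omega(t)z|^2dt\,d\mathfrak g(z)$. All these measures, including the limit, have mass $n$, so the convergence is weak. Push them forward by the continuous map $(t,z)\mapsto\omega(t)z$. The limit gives no mass to $0$. ∎

### B.3 Proof of Lemma 2

**Restatement of Lemma 2.** Let $F_M,F'_M\in L^2(\mathbb X;\mathbb C^n)$. Suppose $\mu_{F_M}$ and $\mu_{F'_M}$ converge weakly to the same finite measure $\mu$, with $\mu(\{0\})=0$. For each $\varepsilon>0$ and all large $M$ there are masks with $\|a'(x)b(D)a(x)F_M-F'_M\|\le\varepsilon$.

*Proof.* It suffices to obtain error $O(\varepsilon)$, with a constant depending only on the mass of $\mu$.

**Step 1 – Reduction to cubes.** Cover a large compact annulus by finitely many small balls with $\mu$-null boundaries, and make them disjoint. This gives $\mu$-continuity sets $E_i$, bounded and bounded away from zero, and points $z_i$, such that

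$$
|z-z_i|\le\varepsilon|z|\ \text{ on }E_i,\qquad\mu\big(\mathbb C^n\setminus\textstyle\bigcup_iE_i\big)<\varepsilon^2 .
$$

For large $M$, $F_M$ is within $O(\varepsilon)$ of $\sum_iz_i1_{\{F_M\in E_i\}}$. Moreover

$$
|\{F_M\in E_i\}|=\int_{E_i}|z|^{-2}d\mu_{F_M}\longrightarrow\int_{E_i}|z|^{-2}d\mu .
$$

The same holds for $F'_M$. Fix a large $M$, approximate these sets by unions of cubes from one fine grid, and discard surplus cubes. Then $F_M$ and $F'_M$ are within $O(\varepsilon)$ of finite sums $\sum_lc_l1_{Q_l}$ and $\sum_lc_l1_{Q_l+y_l}$, each over disjoint cubes.

**Step 2 – Moving the cubes.** For a positive integer $K$ set

$$
\begin{aligned}
a(x)&=e^{2\pi ilKx_1}&&\text{on }Q_l,\\
b(\xi)&=e^{-2\pi iy_l\cdot\xi}&&\text{on }\{|\xi_1-lK|<K/2\},\\
a'(x)&=e^{-2\pi ilK(x-y_l)_1}&&\text{on }Q_l+y_l,
\end{aligned}
$$

and let each function equal $1$ elsewhere. As $K\to\infty$, the $L^2$ mass of $\widehat{a1_{Q_l}}$ outside the $l$-th slab tends to zero. Hence $a'b(D)a1_{Q_l}\to1_{Q_l+y_l}$ for each $l$. Since masks are unitary, the errors from Step 1 do not grow. ∎

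### B.4 Proof of Theorem 1

It suffices to carry any orthonormal family $f=(f_1,\dots,f_n)$ approximately to any other, $g$. By Gram–Schmidt, both may be taken from a dense subspace.

**Step 1 – Euclidean space.** Let $f,g$ be compactly supported dyadic step functions, and let $M$ be a large power of two. Put $a=\epsilon_{-j}$ on $(j+[0,1)^d)/M$. Then

$$
M^{d/2}\,\widehat{af}(Mt)=\omega(t)\sum_j\epsilon_jv_{M,j}e^{2\pi ij\cdot t},\qquad \omega=\widehat{1_{[0,1)^d}},\quad v_{M,j}=M^{-d/2}f(-j/M).
$$

Orthonormality and Plancherel's theorem give the hypotheses of Lemma 1. Apply it to $f$, and then along the resulting subsequence to $g$, obtaining masks $a$ and $\tilde a$.

Lemma 2 matches the two rescaled Fourier transforms. Undoing the dilation and the Fourier transform gives a spectral–spatial–spectral word $B$ with $\|Baf-\tilde ag\|\le\varepsilon$. The word $\tilde a^{-1}Ba$ has length five. Conjugation by the Fourier transform gives the other starting type.

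**Step 2 – The torus.** Let $f,g$ be trigonometric polynomials, and let $a_M=e^{iM\cos2\pi x_1}$. By van der Corput's lemma, the Fourier coefficients of $a_M$ are uniformly $O(M^{-1/3})$. So Lemma 1 applies with $\omega=1$ and $v_{M,j}=\widehat{a_Mf}(j)$, in which case $G_M=\epsilon(D)a_Mf$. It applies likewise to $g$, with phases $\tilde\epsilon$. If $B$ is the word supplied by Lemma 2, then $a_M^{-1}\tilde\epsilon(D)^{-1}B\,\epsilon(D)a_M$ has length seven and carries $f$ close to $g$. ∎

### B.5 Proof of Lemma 3

Let $\mathcal C$ be the closure of $\mathcal W(\mathcal O)$ in $\mathcal U$.

**Step 1 – Admissible phases.** Choose $\varphi^0\in\mathcal O$ with smooth compactly supported components of supremum norm less than $\pi$. We call its masks *nominal*. Choose $\rho_0$ and $0<\delta\le1$ such that $\|\varphi^0_j\|_\infty+\delta\le\pi$ and such that $\mathcal O$ contains every $\varphi\in\mathcal P$ with

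$$
|\varphi_j-\varphi_j^0|\le\delta\quad\text{on }\mathbb B_{\rho_0},\qquad j=1,\dots,39. \tag{3}
$$

Every measurable real tuple satisfying (3) also has $\mathcal W(\varphi)\in\mathcal C$. To see this, reduce $\varphi_j$ modulo $2\pi$ outside the ball, and take continuous $\chi_k\to\varphi_j-\varphi_j^0$ almost everywhere. Clip $\chi_k$ at $\pm(\delta+k\operatorname{dist}(\cdot,\mathbb B_{\rho_0}))$, add $\varphi_j^0$, and clip at $\pm\pi$. The resulting tuples lie in $\mathcal O$ and converge almost everywhere to $\varphi$, so (F1) applies.

**Step 2 – Four channels inside one.** Write elements of $H^4$ as $\Psi=(\psi_{nm})_{n,m\in\{0,1\}}$, and let $\iota:H\to H^4$ be the inclusion of channel $00$. Measurable real functions $\alpha_0,\alpha_1,\beta_0,\beta_1$ define two kinds of layer.

- A *spatial layer* acts on each pair $(\psi_{n0},\psi_{n1})$ by $e^{i\alpha_n(x)}\mathsf R(\beta_n(x))$.
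- A *spectral layer* acts on each pair $(\psi_{0m},\psi_{1m})$ by $e^{i\alpha_m(D)}\mathsf R(\beta_m(D))$.

An *admissible network* is a product $L_{39}\cdots L_1$ of layers, spatial at odd positions and spectral at even ones, in which $L_j$ has $\alpha_0=\varphi_j^0$ and has $|\beta_0|\le\delta$ on $\mathbb B_{\rho_0}$. The functions $\alpha_1,\beta_1$ are unrestricted.

*Claim.* If $U\in\mathcal U$ and admissible networks $\mathbf L_k$ satisfy $\mathbf L_k\iota\to\iota U$ strongly, then $U\in\mathcal C$.

Let $s(t)=\operatorname{sign}\cos2\pi t$. This function is even, $s^2=1$ almost everywhere, and its Fourier series contains only odd frequencies. For an integer $M>2\rho_0$ put $s_x=s(Mx_1)$ and $s_D=s(MD_1)$.

The operator $s_D$ is a strongly convergent series of multiples of translations by $kM\mathbf e_1$, with $k$ odd. Each of these translations commutes with $s_x$, because $kM^2$ is an integer. So $s_x$ and $s_D$ are commuting unitary involutions. Define

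$$
J_M\Psi=\sum_{n,m}s_D^{\,n}s_x^{\,m}\psi_{nm},\qquad\text{so that}\quad\|J_M\|\le2,\quad J_M\iota=I .
$$

Let $L_j$ be spatial. Write $x=y+kM\mathbf e_1$ with $y_1\in[-M/2,M/2)$, let $n=k\bmod2$, and set

$$
\varphi_j^M(x)=\alpha_n(y)+\beta_n(y)\,s(Mx_1).
$$

This phase satisfies (3). If $\psi$ is supported in $\{|x_1|<M/2\}$, then $s_D^{\,n}\psi$ is a series of translates of $\psi$ with $k\equiv n\pmod 2$. Therefore

$$
e^{i\varphi_j^M(x)}s_D^{\,n}s_x^{\,m}\psi=s_D^{\,n}s_x^{\,m}\big(e^{i\alpha_n}\cos\beta_n\,\psi\big)+s_D^{\,n}s_x^{\,m+1}\big(ie^{i\alpha_n}\sin\beta_n\,\psi\big).
$$

So $e^{i\varphi_j^M(x)}J_M\Psi=J_ML_j\Psi$ for compactly supported $\Psi$ and large $M$. By uniform boundedness, $e^{i\varphi_j^M(x)}J_M-J_ML_j\to0$ strongly.

The Fourier transform exchanges $s_x$ and $s_D$, so the same construction works for spectral layers. Telescoping over the 39 layers gives

$$
\mathcal W(\varphi^M)\psi-J_M\mathbf L\iota\psi\to0
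$$

for each fixed admissible network $\mathbf L$ and each $\psi\in H$. Hence

$$
\limsup_{M\to\infty}\|\mathcal W(\varphi^M)\psi-U\psi\|\le2\|\mathbf L\iota\psi-\iota U\psi\| .
$$

Since $\mathcal W(\varphi^M)\in\mathcal C$, the claim follows.

**Step 3 – A main line and a free auxiliary line.** Call layers $1,8,14,21,27,33,39$ the *couplers*. The second and third are spectral, and the others are spatial. The six gaps between them have lengths $6,5,6,5,5,5$.

Channel $00$ is the *main line*. The *auxiliary line* is channel $01$ at a spatial coupler and channel $10$ at a spectral one. The other two channels will be empty. On these two lines, the $k$-th coupler applies its nominal mask to both and then applies $\mathsf R(\gamma_k)$. Here $\gamma_k$ is any real function of the coupler's variable with $|\gamma_k|\le\delta$ on $\mathbb B_{\rho_0}$.

Inside a gap take $\beta_0=0$, so that the main line sees only nominal masks. Take $\beta_1=\pi/2$ in the first and last layers of the gap, and $\beta_1=0$ in the others.

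The first layer has the type opposite to the preceding coupler, so it moves the auxiliary line into channel $11$. The last layer has the type opposite to the next coupler, so it moves the line to the channel that coupler uses. Across the gap, the auxiliary line is multiplied by $-1$ times the word with the unrestricted phases $\alpha_1$. By Theorem 1 these operators are dense in $\mathcal U$.

Let $N_k$ be the product of the nominal masks up to and including the $k$-th coupler, and put

$$
\widetilde{\mathsf R}_k=(N_k\oplus N_k)^*\,\mathsf R(\gamma_k)\,(N_k\oplus N_k).
$$

After moving all nominal factors to the left, the network acts on the two lines as

$$
(N_7\oplus N_7)\;\widetilde{\mathsf R}_7[Y_6]\widetilde{\mathsf R}_6[Y_5]\widetilde{\mathsf R}_5[Y_4]\widetilde{\mathsf R}_4[Y_3]\widetilde{\mathsf R}_3[Y_2]\widetilde{\mathsf R}_2[Y_1]\widetilde{\mathsf R}_1 . \tag{4}
$$

Each $Y_k$ is the auxiliary operator of the $k$-th gap, multiplied on both sides by fixed unitaries. So the $Y_k$ range independently over dense subsets of $\mathcal U$. Taking strong limits and using Step 2, we obtain:

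> If (4) equals $U\oplus U'$ for admissible angles $\gamma_k$ and arbitrary unitaries $Y_k$, then $U\in\mathcal C$.

**Step 4 – Weak couplers reach a norm ball.** We find constants $\theta_4,\dots,\theta_7\in[0,\delta]$, $|\lambda|=1$ and $0<\eta\le1$, depending only on $\delta$, such that every unitary $Z$ on $H\oplus H$ with $\|Z-I\|<\eta$ can be written as

$$
\lambda Z=[Y_7]\,\mathsf R(\theta_7)[Y_6]\mathsf R(\theta_6)[Y_5]\mathsf R(\theta_5)[Y_4]\mathsf R(\theta_4). \tag{5}
$$

Put $\theta=\delta/2$ and consider the scalar matrices

$$
B_1=\mathsf R(-\theta),\quad B_2=\operatorname{diag}(1,i)\,\mathsf R(\theta),\quad B_3=\mathsf R(\theta),\quad B_4=I .
$$

Let $p_j=B_j\operatorname{diag}(0,1)B_j^*$. The matrices $p_1,p_2,p_3$ all have diagonal $(\sin^2\theta,\cos^2\theta)$. Their upper-right entries are $-i$, $1$ and $i$ times $\sin\theta\cos\theta$. Together with $p_4$, they form a real basis of the Hermitian $2\times2$ matrices.

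Consequently $(h_1,\dots,h_4)\mapsto\sum_jp_j\otimes h_j$ is a Banach space isomorphism from quadruples of bounded self-adjoint operators on $H$ onto the bounded self-adjoint operators on $H\oplus H$. It is the derivative at zero of the smooth map

$$
(h_1,\dots,h_4)\mapsto-i\log\big(e^{ip_4\otimes h_4}\cdots e^{ip_1\otimes h_1}\big).
$$

Also $e^{ip_j\otimes h_j}=B_j[e^{ih_j}]B_j^*$. By the inverse function theorem, every unitary $Z$ within some distance $\eta$ of $I$ has the form

$$
Z=[e^{ih_4}]\,B_3\,[e^{ih_3}]\,(B_3^*B_2)\,[e^{ih_2}]\,(B_2^*B_1)\,[e^{ih_1}]\,B_1^* .
$$

Here $B_3=B_1^*=\mathsf R(\theta)$. The two matrices in parentheses have off-diagonal entries of modulus $\sqrt2\sin\theta\cos\theta\le\sin\delta$. Each therefore equals $\lambda'\operatorname{diag}(1,\zeta)\,\mathsf R(\theta')\operatorname{diag}(1,\zeta')$, with $0\le\theta'\le\delta$ and unimodular $\lambda',\zeta,\zeta'$. Absorbing the diagonal factors into the adjacent brackets gives (5).

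**Step 5 – Strong couplers empty the main line up to a compact operator.** For $\rho\ge\rho_0$ let

$$
\Gamma(z)=\tfrac\pi2\min\{1,\max\{0,|z|/\rho-1\}\}.
$$

Choose the angles

$$
\gamma_1=\Gamma(x),\quad\gamma_2=\Gamma(D),\quad\gamma_3=-\Gamma(D),\quad\gamma_4=\theta_4-\Gamma(x),\quad\gamma_k=\theta_k\ \ (k=5,6,7).
$$

They are admissible, because $\Gamma=0$ on $\mathbb B_\rho$.

Let $Y_1$ be a unitary that maps $L^2(\mathbb R^d\setminus\mathbb B_\rho)$ onto the functions with Fourier support in $\mathbb B_\rho$. It exists because both subspaces have infinite dimension and infinite codimension. Then $\sin\Gamma(D)\,Y_1\sin\Gamma(x)=0$. So the upper-left block of

$$
S=\mathsf R(\Gamma(D))\,[Y_1]\,\mathsf R(\Gamma(x))
$$

is $C=\cos\Gamma(D)\cos\Gamma(x)$. Since $\cos\Gamma$ has compact support, $C$ is Hilbert–Schmidt.

Take $Y_3=Y_1^*$ and write $Y=Y_2$. Constant rotations commute with $N_k\oplus N_k$, so (4) becomes

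$$
(N_7\oplus N_7)\;\mathsf R(\theta_7)[Y_6]\mathsf R(\theta_6)[Y_5]\mathsf R(\theta_5)[Y_4]\mathsf R(\theta_4)\;E(Y). \tag{6}
$$

Here $E(Y)$ is the product $S^*[Y]S$ with its four rotations conjugated by $N_k\oplus N_k$, for $k=1,\dots,4$.

These conjugations have little effect when $\rho$ is large. A nominal spectral mask is the identity plus convolution with a Schwartz function $q$. By Young's inequality, its commutator with multiplication by a bounded Lipschitz function $f$ has norm at most $\operatorname{Lip}(f)\int|z||q(z)|dz$. The same bound holds with $x$ and $D$ exchanged, and multipliers of the same type commute.

The functions $\cos\Gamma$ and $\sin\Gamma$ have Lipschitz constant at most $\pi/(2\rho)$. Each conjugation therefore changes its rotation by $O(1/\rho)$ in norm, with a constant depending only on $\varphi^0$. Since $\eta$ does not depend on $\rho$, we can fix $\rho$ so large that

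$$
\|E(Y)-S^*[Y]S\|<\eta/2\qquad\text{for every unitary }Y. \tag{7}
$$

**Step 6 – An open set of targets.** Since $C$ is compact, the set

$$
\mathcal N=\{U\in\mathcal U:\|(U-I)C^*\|<\eta/8\}
$$

is strongly open. It contains $I$. Fix $U\in\mathcal N$, put $Z_0=S(U\oplus I)S^*$, and let $P$ be the projection onto the main line. Then

$$
\|(Z_0-I)P\|=\|(U-I)C^*\|<\eta/8 .
$$

The norm $\|P(Z_0-I)\|$ is the same, because $Z_0^*-I=-Z_0^*(Z_0-I)$. Set $Z_1=P+P^\perp Z_0P^\perp$. Then

$$
Z_0-Z_1=(Z_0-I)P+P(Z_0-I)P^\perp
$$

has norm less than $\eta/4$. Thus $Z_1$ is invertible, and the spectrum of $|Z_1|$ lies within $\eta/4$ of $1$. The unitary polar factor of $Z_1$ has the form $[Y]$ and lies within $\eta/4$ of $Z_1$. Hence $\|Z_0-[Y]\|<\eta/2$.

Together with (7), this gives $\|U\oplus I-E(Y)\|<\eta$. Apply (5) to $Z=(U\oplus I)E(Y)^{-1}$. With the resulting $Y_4,Y_5,Y_6$, the operator (6) equals

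$$
(N_7\oplus N_7)\,\lambda[Y_7^*]\,(U\oplus I)=\lambda N_7U\oplus\lambda N_7Y_7^* .
$$

By Step 3, $\mathcal C$ contains the nonempty open set $\lambda N_7\mathcal N$. ∎

### B.6 Proof of Theorem 2

**Step 1 – The image is comeager.** The space $\mathcal P$ is Polish. The image $\mathcal I=\mathcal W(\mathcal P)$ is dense, by Theorem 1 and (F1).

Suppose $\mathcal I$ is not comeager. By (F2), there is a nonempty open $\mathcal V\subset\mathcal U$ such that $\mathcal I\cap\mathcal V$ is covered by countably many closed nowhere dense sets $\mathcal F_k$. The nonempty open set $\mathcal W^{-1}(\mathcal V)$ is then covered by the closed sets $\mathcal W^{-1}(\mathcal F_k)$. By Baire's theorem, one of them contains a nonempty open set $\mathcal O$. The closure of $\mathcal W(\mathcal O)$ lies in $\mathcal F_k$, which contradicts Lemma 3.

**Step 2 – Two words suffice.** Let $U\in\mathcal U$. The sets $\mathcal I$ and $U\mathcal I^{-1}$ are both comeager, so they meet. Hence $U=\mathcal W(\varphi)\mathcal W(\varphi')$ for some $\varphi,\varphi'\in\mathcal P$. Merging the two adjacent spatial masks leaves 39 spatial and 38 spectral masks, with continuous phases bounded by $2\pi$. ∎

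### B.7 Proofs of Corollaries 1 and 2

**Corollary 1.** We may assume $T\ne0$. A self-adjoint contraction $A$ is the mean of the two unitaries $A\pm i\sqrt{I-A^2}$. Applying this to the real and imaginary parts of $T/\|T\|$, and then using Theorem 2, gives part 1.

For part 2, identify $L^2(\mathbb R^d\setminus\Omega)$ with a second copy of $L^2(\Omega)$. Apply (F3) to $T/\|T\|$, and then Theorem 2.

For part 3, the form $\langle p(x,D)u,v\rangle$ is jointly continuous on Schwartz space. It is therefore bounded by a constant times $\|\Lambda u\|\|\Lambda v\|$ for large $s$. Since $\Lambda$ is an automorphism of Schwartz space, $(\Lambda^*)^{-1}p(x,D)\Lambda^{-1}$ extends to a bounded operator. ∎

**Corollary 2.** Put $\tau=4\pi t$, $q(x)=e^{i\pi|x|^2/\tau}$ and $\mathfrak Fu(x)=\tau^{-d/2}\hat u(x/\tau)$. The kernel of the free propagator gives $e^{it\Delta}=\zeta\,q\,\mathfrak F\,q$ with $|\zeta|=1$. If $\Pi u(x)=u(-x)$, Fourier inversion gives

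$$
b(D)=\Pi\,\mathfrak F\,b(x/\tau)\,\mathfrak F .
$$

Substitute this for each spectral mask in (1). The operator $\Pi$ commutes with $\mathfrak F$ and reflects spatial masks, so its 38 copies can be collected, and they cancel. Replace each of the 76 copies of $\mathfrak F$ by $\bar\zeta\,\bar q\,e^{it\Delta}\bar q$, and merge adjacent spatial masks. ∎

### B.8 Proof of Theorem 3

For part 1 we may assume $\|T\|=1$.

**Step 1 – A series of finite products.** Call

$$
w=b_4(D)a_4\,b_3(D)a_3\,b_2(D)a_2\,b_1(D)a_1\,b_0(D)
$$

*finite* if the $a_j$ are trigonometric polynomials, the $b_j$ are finitely supported, and all are bounded by one.

Every compact contraction $T'$ is a norm limit of finite products. Indeed, choose a projection $P$ onto finitely many modes such that $PT'P$ is close to $T'$. By (F3), $PT'P=PUP$ for a unitary $U$. Approximate $U$ strongly by seven masks, using Theorem 1. Then replace the spatial masks by Fejér means and truncate the spectral ones. Since $P$ has finite rank, compression by $P$ turns strong convergence into norm convergence. Take $b_0(D)=b_4(D)=P$.

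Starting from $T_0=T$, choose a finite $w_n$ within $1/64$ of $T_n$, and set $T_{n+1}=64(T_n-w_n)$. Then

$$
T=\sum_{n\ge0}64^{-n}w_n .
$$

Write $a_{n,j},b_{n,j}$ for the factors of $w_n$. Choose increasing $K_n\ge1$ such that $|\xi_1|\le K_n$ on the supports of all $\widehat{a_{n,j}}$ and $b_{n,j}$.

**Step 2 – Carrier frequencies.** Choose positive integers $M_{n,j}$ for $j\in\{0,0',1,2,3,4,4'\}$, in lexicographic order. Take each to be at least $100K_n$ and at least $100$ times its predecessor. Put $M_{n,-1}=M_{n,5}=0$, $a_{n,0}=a_{n,5}=1$ and $\chi_M=e^{2\pi iMx_1}$. Define

$$
\begin{aligned}
B_j&=\sum_n\chi_{M_{n,j}}\,b_{n,j}(D)\,\chi_{-M_{n,j}}&&(0\le j\le4),\\
A_j&=\sum_n2^{-n}a_{n,j}\,\chi_{M_{n,j}-M_{n,j-1}}&&(0\le j\le5).
\end{aligned}
$$

The summands of $B_j$ have disjoint frequency supports, so $B_j$ is a Fourier multiplier of norm at most one. Each $A_j$ is continuous and bounded by two.

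For $1\le j\le4$, the term of $B_jA_jB_{j-1}$ with indices $(l,m,n)$ vanishes unless

$$
|M_{n,j-1}-M_{m,j-1}+M_{m,j}-M_{l,j}|\le3K_r,\qquad r=\max\{l,m,n\}.
$$

If $l,m,n$ are not all equal, cancellation leaves a signed sum of distinct carriers, the largest of which has first index $r$. Its modulus is at least $97K_r$. So only the terms with $l=m=n$ survive.

**Step 3 – Input and output.** Let $E_j$ be the set of modes with $|\xi_1|\in\bigcup_r[M_{r,j}/2,\,2M_{r,j}]$. Terms of $B_0A_0$ with unequal indices act only on input modes in $E_0$. Terms of $A_5B_4$ with unequal indices produce only output modes in $E_4$. So if $P_{\rm in}$ and $P_{\rm out}$ project onto sets of modes disjoint from $E_0$ and $E_4$ respectively, then

$$
P_{\rm out}A_5B_4A_4\cdots B_0A_0P_{\rm in}=\sum_n2^{-6n}P_{\rm out}w_nP_{\rm in}=P_{\rm out}TP_{\rm in}.
$$

This covers $P_{\rm in}=I-1_{E_0}(D)$. Since $E_0$ and $E_{0'}$ are disjoint, the same construction with the carriers $M_{n,0'}$ in place of $M_{n,0}$ covers $P_{\rm in}=1_{E_0}(D)$. Treat the output in the same way, using $4$ and $4'$. The four resulting products sum to $T$, and in each the norms multiply to at most $2^6$. This proves part 1.

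**Step 4 – The obstruction.** Let $\tau_hu(x)=u(x+h)$. Each layer $\mathcal L$ of the form (2) is Lipschitz on $L^2$ and satisfies

$$
\|\tau_h\mathcal L(v)-\mathcal L(\tau_hv)\|\le\operatorname{Lip}(\sigma)\big(\|\tau_hA-A\|_\infty\|v\|+\|\tau_hc-c\|\big).
$$

By induction on the depth, $\tau_h\mathcal G(u)-\mathcal G(\tau_hu)\to0$ as $h\to0$, uniformly for $\|u\|\le1$. If $\mathcal G$ is within $\varepsilon$ of $T_\kappa$ on the unit ball, it follows that

$$
\|\tau_hT_\kappa-T_\kappa\tau_h\|\le2\varepsilon+o(1).
$$

The translations commuting with $\kappa$ form a subgroup. It is proper because $\kappa$ is not a translation, so it contains no neighborhood of zero. Hence there are arbitrarily small $h$, and points $x$, with $\kappa(x+h)\ne\kappa(x)+h$.

Take a real $u$ of norm one supported very near $\kappa(x+h)$. Then $\tau_hT_\kappa u$ and $T_\kappa\tau_hu$ are unit vectors with disjoint supports. Therefore $\sqrt2\le2\varepsilon$, which proves part 2. ∎
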